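# Pareto-Improving Pricing With Leakage: When 3 Is Enough, and When It Takes 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Dworczak (2026) show that three priority tiers can make everyone better off than equal allocation, provided that assignments can be randomized and that reallocating quality entails no first-order loss. We drop the second assumption. With quasilinear agents whose values have a positive continuous density on a compact interval, we determine every value that the minimum number of tiers can take, given the *leak rate*: the smallest share of reallocated quality that is lost in transit. Three explicit thresholds separate four regimes. In the first, three tiers suffice. In the second, which is empty for regular distributions, four suffice and may be needed. In the third, any number from three upward may be needed, or no improvement may exist. In the fourth, no improvement exists. For the first two regimes, we find the best possible guarantee on every agent's gain. When leakage is measured on small reforms, the first two thresholds remain sharp for smooth preferences with income effects and multidimensional types.

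*JEL classification*: D82, D47, D63

*Keywords*: Pareto improvements, priority pricing, menu size, mechanism design

## 1. Introduction

Proposals to sell priority usually concern systems that are close to capacity. In such systems, reallocation can be costly even at the margin. Adding cars to a full highway lane may slow it down by more than removing them speeds up the lane they left. Part of the quality surrendered by some users then reaches nobody. Can prices still benefit everyone, and how complicated must they be?

Kang and Dworczak (2026), henceforth KD, answer this question when the marginal loss is zero. They take equal allocation as the benchmark and assume that dispersion lowers average quality. Two tiers then never deliver a Pareto improvement. Three tiers do, if the designer can randomize and the loss is negligible relative to the quality reallocated. KD call the last condition *smoothness*.

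This paper gives the answer for a loss of any size. Following Okun's (1975) image of a leaky bucket, we define the *leak rate* of a technology as the smallest share of surrendered quality that is lost. Smoothness is the case of a zero leak rate. Keeping KD's other assumptions, we find three thresholds $0<\ell_3\le\ell_4<\bar\ell$, each an explicit function of the distribution of values.

Below $\ell_3$, three tiers always suffice. Between $\ell_3$ and $\ell_4$, four always suffice, and some technologies require four. Between $\ell_4$ and $\bar\ell$, each number from three upward is the exact requirement of some technology, and some technologies permit no improvement. From $\bar\ell$ on, none does. Thus the worst-case requirement is three, four, or infinite. A fifth tier never extends the range of leak rates over which an improvement can be promised.

A fourth tier does not extend that range when the value distribution is regular. In general it can at most double the range, and the factor of two is sharp. Below $\ell_4$, we also compute the largest gain that can be guaranteed to every agent.

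For intuition, think of the designer as a dealer who buys quality from low types, sells what does not leak to high types, and rebates her profit equally. An agent who does not trade gains exactly the rebate, so the dealer must break even. At a given leak rate, the least favorable technologies restrict only how much each agent may buy, how much he may sell, and the aggregate loss. Given a shadow price of quality, the dealer then posts one monopoly price and one monopsony price, which creates three tiers. Matching the aggregate loss may call for a second price on one side of the market, but never on both. This is the fourth tier.

We give two applications. For highway lanes with a kink in the congestion curve, where KD's positive results do not apply, we obtain explicit conditions for an improvement. We then allow smooth preferences with income effects and multidimensional types, and show that $\ell_3$ and $\ell_4$ still govern small reforms.

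Section 2 sets out the model, Section 3 states and proves the main results, Section 4 contains the applications, and Section 5 concludes.

### 1.1 Related Literature

The framework, the axioms, and the two-tier impossibility result are due to KD, as is the idea of placing an intermediate tier at the benchmark quality. Their three-tier theorem is stated for zero leakage, although its proof tolerates some. We compare that implicit bound with the sharp one in Section 3.1. Their Theorem 2\* allows a first-order loss when all small perturbations satisfying one linear resource constraint are approximately feasible. We need no such local structure. Earlier, Chao and Wilson (1987) and Gershkov and Schweinzer (2010) obtained Pareto improvements from selling priority. Bierbrauer, Boyer, and Hansen (2023) ask a related question about the number of brackets in a Pareto-improving tax reform.

Our tools for the dealer's problem are familiar. That the worst-off type is one who does not trade goes back to Cramton, Gibbons, and Klemperer (1987). No-trade intervals appear in Lu and Robert (2001), Loertscher and Wasser (2019), and Milionis, Moallemi, and Roughgarden (2023). That a quantity constraint adds at most one price is known from Wilson (1988), Bulow and Roberts (1989), and Loertscher and Muir (2022). Dworczak, Kominers, and Akbarpour (2021) and M. Kang and Zheng (2022) bound the number of prices in optimal redistributive markets without leakage. Lemma 2 below adapts this reasoning. Our contribution is the classification over all technologies, with its sharp thresholds and gains, and the extension of the thresholds beyond quasilinearity.

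## 2. Framework

Sections 2.1 and 2.2, and the three axioms in Section 2.3, restate KD's model.

### 2.1 Setup

A unit mass of agents have private types $r$. The type distribution $G$ has a positive continuous density $g$ on $[\underline r,\bar r]\subset\mathbb R_+$. An agent who receives expected quality $Q\in[0,1]$ and pays $p$ has utility $rQ-p$. We call $G$ *regular* if $r-(1-G(r))/g(r)$ and $r+G(r)/g(r)$ are nondecreasing. Regularity is assumed only where stated.

The designer selects a distribution $F$ of qualities from a feasible set $\mathcal F\subseteq\Delta([0,1])$. Incentive compatibility requires $Q(r)=F^{-1}(G(r))$ almost everywhere. The envelope formula and budget balance then determine every type's utility (Myerson, 1981). The number of *tiers* of $F$ is the size of its support.

### 2.2 Pareto Improvements

Let $Q_0=\sup_{F\in\mathcal F}\mathbf E_F[Q]$. The *equity benchmark* $\delta_{Q_0}$, assumed feasible, gives everyone $Q_0$ for free. The *gain* of type $r$ is $rQ(r)-p(r)-rQ_0$. A distribution is a *Pareto improvement* if all gains are nonnegative and a positive mass are positive. The improvement is *strict* if all gains are positive.

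Let $n^*(\mathcal F)$ be the fewest tiers of any feasible Pareto improvement, with $n^*(\mathcal F)=\infty$ if there is none with finitely many tiers.

### 2.3 Feasible Policies

When convenient, we identify $F$ with $h(u)=F^{-1}(u)-Q_0$ and write $I_h(u)=\int_0^u h$. Then $k$ is a mean-preserving contraction of $h$, written $k\in\mathrm{MPC}(h)$, if $I_k\ge I_h$ with equality at $u=1$.

The quality delivered, surrendered, and lost under $F$ are, respectively,
$$A(F)=\mathbf E_F[(Q-Q_0)_+],\qquad B(F)=\mathbf E_F[(Q_0-Q)_+],\qquad L(F)=B(F)-A(F).$$

**Axiom 1 (Randomization).** If $F\in\mathcal F$, then $\mathrm{MPC}(F)\subseteq\mathcal F$.

**Axiom 2 (Friction).** $L(F)>0$ for every feasible $F\neq\delta_{Q_0}$.

**Axiom 3 (Smoothness).** For every $\varepsilon>0$, some feasible $F$ has $A(F)>0$ and $L(F)\le\varepsilon A(F)$.

KD's Theorem 1 states that under Axiom 2 no two-tier distribution is a Pareto improvement. One tier never is, so $n^*\ge3$. Their Theorem 2 states that under Axioms 1 and 3 a strict three-tier improvement exists. We replace Axiom 3 by a number.

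**Definition.** The *leak rate* of a feasible $F\ne\delta_{Q_0}$ is $\ell(F)=L(F)/B(F)\in[0,1]$. The leak rate $\ell(\mathcal F)$ is the infimum of these numbers, or $1$ if $\mathcal F=\{\delta_{Q_0}\}$.

Axiom 3 holds if and only if $\ell(\mathcal F)=0$.

**Example.** A highway has $N\ge2$ lanes. A lane carrying mass $m$ provides quality $q(m)\in[0,1]$, where $q$ is continuous, strictly decreasing, and concave. The feasible set consists of the contractions of the distributions generated by lane loads. KD assume that $q$ is differentiable. We allow a kink at $1/N$, with left and right slopes $-k_-$ and $-k_+$, where $0<k_-\le k_+$.

Measure quality relative to $q(1/N)$, and suppose the overloaded lanes carry total excess mass $d>0$. Concavity gives $B\ge k_+d/N$ and $A<k_-d/N$. Both bounds are tight to first order as $d\downarrow0$. A contraction preserves $L$ and cannot raise $B$. Hence $Q_0=q(1/N)$, Axioms 1 and 2 hold, and
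$$\ell(\mathcal F)=1-k_-/k_+ .$$

## 3. Main Results

For a shadow price $\lambda$ of quality, define monopoly and monopsony profit by
$$\Pi(\lambda)=\max_{r\in[\underline r,\bar r]}(r-\lambda)(1-G(r)),\qquad S(\lambda)=\max_{s\in[\underline r,\bar r]}(\lambda-s)G(s).$$
All minima over $\lambda$ are taken on $[\underline r,\bar r]$. For $\ell\in[0,1]$, let
$$\Gamma(\ell)=\min_\lambda\Big\{\Big(\sqrt{(1-\ell)\Pi(\lambda)}+\sqrt{S(\lambda)}\Big)^2-\lambda\ell\Big\}.$$
For $c\in(0,1)$, let
$$\psi(c)=\sup_{\underline r<s<r<\bar r}\min\left\{\frac{(r-s)(1-G(r))}{(1-c)s+(r-s)(1-G(r))},\ \frac{(r-s)G(s)}{cr}\right\}.\tag{1}$$
The three thresholds are
$$\ell_3=\inf_{c\in(0,1)}\psi(c),\qquad \ell_4=\text{the zero of }\Gamma,\qquad \bar\ell=1-\underline r/\bar r.$$

The function $\Gamma$ is continuous and strictly decreasing, with $\Gamma(0)>0$ and $\Gamma(\bar\ell)\le S(\bar r)-(\bar r-\underline r)<0$. Thus $0<\ell_4<\bar\ell$. Solving a quadratic in $\sqrt{1-\ell}$ for each $\lambda$ gives
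$$\ell_4=\min_\lambda\left(\frac{\sqrt{\lambda S(\lambda)}+\sqrt{\Pi(\lambda)\,[\lambda+\Pi(\lambda)-S(\lambda)]}}{\lambda+\Pi(\lambda)}\right)^2 .$$

### 3.1 Statement and Discussion of Main Results

Our first result is the classification.

**Theorem 1.** *Fix $G$, $Q_0\in(0,1)$, and $\ell\in[0,1]$. As $\mathcal F$ ranges over the feasible sets that satisfy Axioms 1 and 2 and have leak rate $\ell$, the values taken by $n^*(\mathcal F)$ are exactly the following.*

| Regime | Leak rate | Values of $n^*(\mathcal F)$ |
|---|---|---|
| (i) | $0\le\ell<\ell_3$ | $3$ |
| (ii) | $\ell_3\le\ell<\ell_4$ | $3,\ 4$ |
| (iii) | $\ell_4\le\ell<\bar\ell$ | $3,4,5,\ldots$ and $\infty$ |
| (iv) | $\bar\ell\le\ell\le1$ | $\infty$ |

*Axiom 1 alone yields a strict improvement with three tiers in (i), and with at most four tiers in (ii). For some feasible sets in (iii), and for all in (iv), there is no Pareto improvement even with infinitely many tiers.*

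Our second result measures the improvement.

**Theorem 2.** *Under Axiom 1, let $F\ne\delta_{Q_0}$ be feasible with $\ell(F)<\ell_4$. Then some feasible distribution with at most four tiers, or three if $G$ is regular, gives every type a gain of at least*
$$B(F)\,\Gamma(\ell(F))>0.$$
*For no $G$ and no $\ell<\ell_4$ can $\Gamma(\ell)$ be replaced by a larger number, even if arbitrarily many tiers are allowed.*

Our third result bounds the value of the fourth tier.

**Theorem 3.** *For every $G$, $\ \ell_4/2\le\ell_3\le\ell_4$. If $G$ is regular, then $\ell_3=\ell_4$. The infimum of $\ell_3/\ell_4$ over all $G$ is $1/2$.*

KD's three-tier theorem is the point $\ell=0$ of regime (i). Regime (iv) clarifies the role of their assumption. Given Axiom 1, smoothness is necessary for a feasible set to admit an improvement for *every* $G$. For any *given* $G$, it is stronger than needed.

To illustrate, let $G$ be uniform, with $\Delta=\bar r-\underline r$. At $\lambda=\bar r-z\Delta$, the expression minimized in $\Gamma$ is
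$$\tfrac\Delta4\big[1-(1-\sqrt{1-\ell})z\big]^2-\ell\bar r+\ell z\Delta .$$
Because $1-\sqrt{1-\ell}\le\ell$, this is smallest at $z=0$. Therefore
$$\Gamma(\ell)=\Delta/4-\ell\bar r,\qquad \ell_3=\ell_4=\bar\ell/4.$$

KD's construction uses the terciles $r_L<r_H$ of $G$, and their proof works whenever $\ell<(r_H-r_L)/(3r_H)$. For uniform values on $[0,1]$, this bound is $1/6$, against the sharp $1/4$. In general, the ratio of $\ell_3$ to their bound is unbounded (Appendix A.2).

In regimes (ii) and (iii), the leak rate alone does not settle whether three tiers suffice. The following test does.

**Proposition 1.** *Under Axiom 1, a strict three-tier Pareto improvement exists if and only if there are $F\in\mathcal F$ and $\underline r<s<r<\bar r$ such that*
$$(r-s)\int_{G(r)}^1[F^{-1}(u)-Q_0]\,du>sL(F)\quad\text{and}\quad(r-s)\int_0^{G(s)}[Q_0-F^{-1}(u)]\,du>rL(F).$$

### 3.2 Proofs of Main Results

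We start with the dealer's profit. Define
$$\gamma(F)=\int_{Q_0}^1[1-F(z)]\,G^{-1}(F(z))\,dz-\int_0^{Q_0}F(z)\,G^{-1}(F(z))\,dz.\tag{2}$$
By dominated convergence, $\gamma$ is continuous under weak convergence.

**Lemma 1.** *Let $F\neq\delta_{Q_0}$ have mean at most $Q_0$. The smallest gain under $F$ is $\gamma(F)$. The distribution is a Pareto improvement if and only if $\gamma(F)\ge0$, and a strict one if and only if $\gamma(F)>0$.*

*Proof.* Let $\rho(z)=G^{-1}(F(z))$, and consider the convex tariff $T(Q)=\int_{Q_0}^Q\rho(z)\,dz$. The quality $F^{-1}(G(r))$ maximizes $r(Q-Q_0)-T(Q)$, since $\rho\le r$ below it and $\rho\ge r$ above it. By Fubini's theorem, $\mathbf E_F[T(Q)]=\gamma(F)$. Hence the payments $T(Q)-\gamma(F)$ implement $F$ with a balanced budget, and type $r$ gains
$$\gamma(F)+\max_Q\{r(Q-Q_0)-T(Q)\}.$$
The maximum is nonnegative, and it is zero at $r=\rho(Q_0)$.

If $F$ is nondegenerate, the gain is continuous and nonconstant in $r$, so it exceeds $\gamma(F)$ on a set of positive mass. If $F$ is degenerate, then $\gamma(F)<0$. ∎

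Since $A(F)=\int_{Q_0}^1(1-F)$ and $B(F)=\int_0^{Q_0}F$, equation (2) has two consequences. First, whenever $B(F)>0$,
$$\gamma(F)<\bar rA(F)-\underline rB(F).\tag{3}$$
Second, if $F$ is supported on $[Q_0-\beta,Q_0+\alpha]$ with $\alpha,\beta\ge0$, then for every $\lambda$,
$$\gamma(F)\le\alpha\Pi(\lambda)+\beta S(\lambda)-\lambda L(F).\tag{4}$$
Indeed, $\gamma+\lambda L=\int_{Q_0}^{Q_0+\alpha}(1-F)(\rho-\lambda)+\int_{Q_0-\beta}^{Q_0}F\,(\lambda-\rho)$, and the integrands are at most $\Pi(\lambda)$ and $S(\lambda)$.

**Plans.** A *plan* consists of finitely many *steps*. These are upgrades of sizes $a_i>0$, sold at unit prices $r_i$, and downgrades of sizes $b_j>0$, compensated at unit prices $s_j$, where $\underline r<s_j<r_i<\bar r$ for all $i,j$. Each type takes all upgrades priced below his value and all downgrades priced above it.

We identify a plan with the resulting quality distribution. A plan with $k$ steps has at most $k+1$ tiers, and $\gamma$ equals its net revenue:
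$$\gamma=\sum_i a_ir_i(1-G(r_i))-\sum_jb_js_jG(s_j),\qquad L=\sum_jb_jG(s_j)-\sum_ia_i(1-G(r_i)).$$
A *simple plan* has one upgrade and one downgrade, so it has three tiers, with the middle one at $Q_0$. If it delivers $X=a(1-G(r))$, then
$$bG(s)=X+L,\qquad\gamma=(r-s)X-sL.\tag{5}$$

**Boxes.** For $\ell\in[0,1)$, $c\in(0,1)$, and $B>0$, put
$$\alpha=\frac{(1-\ell)B}{1-c},\qquad\beta=\frac Bc,\qquad L=\ell B.$$
The *box* $\mathcal B(\ell,c,B)$ is the set of distributions on $[Q_0-\beta,Q_0+\alpha]$ with mean $Q_0-L$. We always take $B$ small enough that this interval lies in $[0,1]$. The box is exactly the set of contractions of its *generator* $c\,\delta_{Q_0-\beta}+(1-c)\,\delta_{Q_0+\alpha}$, which surrenders $B$ and has leak rate $\ell$.

Suppose $F\in\mathcal F$ and $\ell(F)<1$. Pooling the qualities above $Q_0$, and separately the rest, produces a generator. Thus Axiom 1 implies
$$\mathcal B\big(\ell(F),F(Q_0),B(F)\big)\subseteq\mathcal F.\tag{6}$$

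Define
$$V(\ell,c)=\min_\lambda\Big\{\frac{1-\ell}{1-c}\Pi(\lambda)+\frac1cS(\lambda)-\lambda\ell\Big\}.$$
For $x,y\ge0$, we have $\inf_c\{x/(1-c)+y/c\}=(\sqrt x+\sqrt y)^2$. Exchanging the two infima gives
$$\inf_cV(\ell,c)=\Gamma(\ell).\tag{7}$$

**Lemma 2.** *Every distribution in $\mathcal B(\ell,c,B)$ has $\gamma\le B\,V(\ell,c)$. If $V(\ell,c)>0$, the bound is attained by a plan in the box with at most three steps. If also $G$ is regular, it is attained by a simple plan.*

*Proof.* The bound is (4). Suppose $V(\ell,c)>0$, and consider the convex function $D(\lambda)=\alpha\Pi(\lambda)+\beta S(\lambda)-\lambda L$.

At a given $\lambda$, let $x_-\le x_+$ be the extreme values of $1-G(r)$ over the maximizers in $\Pi(\lambda)$. Let $y_-\le y_+$ be the extreme values of $G(s)$ over the maximizers in $S(\lambda)$. As $\Pi$ and $S$ are maxima of compact families of affine functions,
$$\partial D(\lambda)=\{\beta y-\alpha x-L:\ x\in[x_-,x_+],\ y\in[y_-,y_+]\}.$$

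At $\lambda=\underline r$, we have $y_+=0<x_-$, so all subgradients are negative. At $\lambda=\bar r$, we have $x_+=0$ and $\bar r\beta y_-\ge\beta S(\bar r)>\bar rL$, so all are positive. Thus $D$ has an interior minimizer $\lambda^*$, and $0\in\partial D(\lambda^*)$. Both profits are positive at $\lambda^*$, so all maximizers satisfy $\underline r<s<\lambda^*<r<\bar r$.

Move $(x,y)$ along the segments from $(x_+,y_-)$ to $(x_-,y_-)$ to $(x_-,y_+)$. The quantity $\beta y-\alpha x-L$ runs from the least subgradient to the greatest, so it vanishes at some point. There, one coordinate comes from a single maximizer, and the other is a convex combination of the values at two maximizers.

Offer upgrades of total size $\alpha$ and downgrades of total size $\beta$ at these maximizers, splitting one side according to the convex weights. This plan has at most three steps and loss $L$, so it lies in the box. Since each price is optimal at $\lambda^*$, its net revenue is $D(\lambda^*)=B\,V(\ell,c)$.

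If $G$ is regular, both maximization problems are quasiconcave. Their solution sets are then intervals, and no split is needed. ∎

**Proof of Theorem 2.** Apply Lemma 2 to the box in (6), using $V\ge\Gamma>0$. For sharpness, take $\mathcal F=\{\delta_{Q_0}\}\cup\mathcal B(\ell,c,B)$, let $F$ be the generator, and let $c$ approach the infimum in (7). ∎

To show that three tiers can fail, we must also rule out middle tiers other than $Q_0$.

**Lemma 3.** *If $F$ has three tiers, mean at most $Q_0$, and $\gamma(F)\ge0$, then $\mathrm{MPC}(F)$ contains a simple plan with $\gamma\ge\gamma(F)$.*

*Proof.* Let the qualities be $Q_1<Q_2<Q_3$, with masses $\pi_1,\pi_2,\pi_3$ and cutoff types $s<r$. The hypotheses imply $Q_1<Q_0<Q_3$. Write $X=\pi_3(Q_3-Q_0)$, $Y=\pi_1(Q_0-Q_1)$, and $L=L(F)\ge0$. If $Q_2=Q_0$, there is nothing to prove.

Suppose $Q_2>Q_0$. By (2),
$$\gamma(F)=(r-s)\pi_3(Q_3-Q_2)-sL\le(r-s)X-sL.$$
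Since $\pi_2(Q_2-Q_0)<A(F)\le Y$, we can pool the middle tier with a proper part of the bottom tier to obtain quality $Q_0$. The result is a simple plan that delivers $X$, with prices $s'<s$ and $r$. By (5), its profit is at least $\gamma(F)$.

Suppose $Q_2<Q_0$. By (2),
$$0\le\gamma(F)=(r-s)\pi_1(Q_2-Q_1)-rL<r(Y-L)-sY.$$
Hence $X-\pi_2(Q_0-Q_2)=Y-L>0$. We can therefore pool the middle tier with a proper part of the top tier to obtain quality $Q_0$. The resulting simple plan has prices $s$ and $r'>r$, and its profit is $r'(Y-L)-sY>\gamma(F)$. ∎

**Lemma 4.** *If $\ell<\psi(c)$, then $\mathcal B(\ell,c,B)$ contains a simple plan with $\gamma>0$. If $\ell>\psi(c)$, it contains no Pareto improvement with at most three tiers.*

*Proof.* A simple plan with prices $s<r$ and loss $L$ lies in the box exactly when
$$0<X\le\min\{\alpha(1-G(r)),\ \beta G(s)-L\}.$$
By (5), some such plan has $\gamma>0$ if and only if
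$$(r-s)\,\alpha\,(1-G(r))>sL\quad\text{and}\quad(r-s)\,\beta\,G(s)>rL.$$
These inequalities say that $\ell$ is below both fractions in (1), which proves the first claim.

In the same way, a simple plan with $\gamma\ge0$ gives the weak inequalities, and so $\ell\le\psi(c)$. If $\ell>\psi(c)$, Lemma 3 therefore excludes all three-tier improvements. Since $\ell>0$, KD's Theorem 1 excludes two-tier improvements. ∎

The last ingredient is proved in Appendix A.1. The proof deforms a technology that permits no improvement into one that permits three tiers, and shows that the requirement passes through every integer on the way.

**Lemma 5.** *For every $\ell\in(\ell_4,\bar\ell)$ and $n\ge4$, there is a distribution $F$ with $\ell(F)=\ell$ such that $\mathrm{MPC}(F)$ contains a Pareto improvement with $n$ tiers and none with fewer.*

**Proof of Theorem 1.** We first show that no unlisted value occurs. Recall that $n^*\ge3$.

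If $\ell(\mathcal F)<\ell_3$, choose a feasible $F$ with $\ell(F)<\ell_3$. Then (6) and Lemma 4 give a strict three-tier improvement. If $\ell(\mathcal F)<\ell_4$, Theorem 2 gives a strict improvement with at most four tiers. Neither argument uses Axiom 2. If $\ell(\mathcal F)\ge\bar\ell$, every feasible $F\ne\delta_{Q_0}$ has $\bar rA(F)\le\underline rB(F)$, so $\gamma(F)<0$ by (3).

We next show that each listed value occurs. Given a family $\mathcal H$ of distributions with means below $Q_0$, the set
$$\{\delta_{Q_0}\}\cup\bigcup_{F\in\mathcal H}\mathrm{MPC}(F)$$
satisfies Axioms 1 and 2. Contractions preserve $L$ and cannot raise $B$, so its leak rate is $\inf_{F\in\mathcal H}\ell(F)$. It remains to choose $\mathcal H$.

*The value $3$, for $\ell<\bar\ell$.* For each $\ell'\in(\ell,\bar\ell)$, include a simple plan that puts mass $m$ on each of $Q_0-B/m$ and $Q_0+(1-\ell')B/m$. Its leak rate is $\ell'$, and
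$$\gamma=B\big[(1-\ell')G^{-1}(1-m)-G^{-1}(m)\big].\tag{8}$$
Choose $m$ small enough that this is positive, and then choose $B$ small.

*The value $4$, for $\ell_3\le\ell<\ell_4$.* For each $\ell'\in(\ell,1)$, include the generator of a box with $\psi(c)<\ell'$. Lemma 4 gives $n^*\ge4$, and we have shown $n^*\le4$.

*The value $\infty$, for $\ell\ge\ell_4$.* For each $\ell'\in(\ell,1)$, include the generator of a box with $V(\ell',c)<0$, which exists by (7). By Lemma 2, there is no Pareto improvement at all. For $\ell=1$, the family is empty.

*The value $n\ge4$, for $\ell_4\le\ell<\bar\ell$.* Add to the preceding family one distribution from Lemma 5 with leak rate in $(\ell,\bar\ell)$. ∎

**Proof of Theorem 3.** If $\ell<\ell_3$, Lemmas 2 and 4 give $V(\ell,c)>0$ for all $c$. Hence $\Gamma(\ell)\ge0$, which proves $\ell_3\le\ell_4$. If $G$ is regular and $\ell<\ell_4$, every box $\mathcal B(\ell,c,B)$ contains a profitable simple plan. Lemma 4 then gives $\ell\le\ell_3$, so $\ell_3=\ell_4$.

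For general $G$, let $0<\ell<\ell_4/2$ and fix $c$. By Lemma 2, $\mathcal B(2\ell,c,B)$ contains a profitable plan with at most three steps and loss $2\ell B$. If it has three steps, one side of the market has a single step. Divide that step into two pieces, in proportion to the money flows of the two steps on the other side. Pairing the pieces with those steps gives two simple plans. Each has the original ratio of receipts to outlays, so each is profitable, and their losses sum to $2\ell B$.

In all cases, we obtain a profitable simple plan with loss at least $\ell B$. Scale it down until its loss is $\ell B$. It then lies in $\mathcal B(\ell,c,B)$, whose quality interval contains that of $\mathcal B(2\ell,c,B)$. By Lemma 4, $\ell\le\psi(c)$. This proves $\ell_3\ge\ell_4/2$. Appendix A.2 shows that the constant is sharp. ∎

**Proof of Proposition 1.** A strict three-tier improvement yields a feasible, profitable simple plan by Lemma 3. For that plan, the two integrals are $X$ and $X+L$, and both inequalities follow from (5).

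Conversely, call the two integrals $U_+$ and $U_-$, and set $X=\min\{U_+,U_--L\}$. Then $(r-s)X>sL$. Let $k$ be the simple plan with prices $s<r$ that delivers $X$ and loses $L$. It is profitable by (5). The function $I_k$ is piecewise linear, with values $0,\,-X-L,\,-X-L,\,-L$ at $0,\,G(s),\,G(r),\,1$. For $h=F^{-1}-Q_0$, the convex function $I_h$ has values $0,\,-U_-,\,-U_+-L,\,-L$ at these points. Hence $I_k\ge I_h$, and $k$ is feasible by Axiom 1. ∎

## 4. Applications

### 4.1 Lane Pricing at Capacity

Return to the highway, with a kink $k_-<k_+$ and leak rate $\ell=1-k_-/k_+$. Smoothness fails. So does the generalized smoothness condition behind KD's Theorem 2\* (Appendix A.3). Theorem 1 nevertheless applies. For example, suppose values are uniform on $[0,\bar r]$. Then, for any number of lanes, three tiers of expected quality give a strict improvement whenever $k_+/k_-<4/3$.

With two lanes, the feasible set is essentially a union of boxes, and we obtain an exact answer.

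**Proposition 2.** *Let $N=2$ and let $G$ be regular. A Pareto improvement exists if and only if*
$$1-\frac{k_-}{k_+}<\min_\lambda\frac{2[\Pi(\lambda)+S(\lambda)]}{\lambda+2\Pi(\lambda)}.$$
*In that case, there is a strict improvement with three tiers. For values uniform on $[0,\bar r]$, the condition is $k_+/k_-<(1+\sqrt5)/2$.*

In the uniform case, everyone can therefore gain even if the marginal effect of congestion jumps by 60 percent at the benchmark load.

### 4.2 Income Effects and Multidimensional Types

Objections to priority pricing center on differences in income, so it is natural to drop quasilinearity. Let types $\theta$ be distributed on a compact metric space. Utility $u(Q,p,\theta)$ is continuous, with jointly continuous partial derivatives $u_Q\ge0$ and $u_p<0$. Agents still evaluate random assignments through expected quality. We assume neither concavity nor single crossing. Let $G$ now denote the distribution of the marginal rate of substitution at the benchmark,
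$$r(\theta)=-u_Q(Q_0,0,\theta)/u_p(Q_0,0,\theta).$$

A mechanism offers a menu of pairs $(Q,p)$ and assigns each agent a favorite item, where indifferent agents may be split across items. Qualities must have a distribution in $\mathcal F$, and payments must average zero. Pareto improvements are defined relative to $u(Q_0,0,\theta)$.

Because $r(\theta)$ describes preferences only near the benchmark, we use the *local leak rate*
$$\ell_0(\mathcal F)=\lim_{\eta\downarrow0}\ \inf\{\ell(F):F\in\mathcal F,\ 0<B(F)\le\eta\},\qquad\text{with }\inf\varnothing=1.$$
For the highway, $\ell_0(\mathcal F)=\ell(\mathcal F)$.

**Theorem 4.** *Fix such a population and $Q_0\in(0,1)$, and consider feasible sets satisfying Axioms 1 and 2.*

*(a) If $G$ is any nondegenerate distribution and Axiom 3 holds, there is a strict Pareto improvement with at most three tiers.*

*Suppose further that $G$ has a density as in Section 2.1.*

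*(b) There is a strict Pareto improvement with at most three tiers if $\ell_0(\mathcal F)<\ell_3$, and with at most four tiers if $\ell_0(\mathcal F)<\ell_4$.*

*(c) For each $\ell\in(\ell_3,1)$, some feasible set with local leak rate $\ell$ admits no Pareto improvement with at most three tiers. For each $\ell\in(\ell_4,1)$, some such set admits no Pareto improvement at all.*

The thresholds thus depend on preferences only through $G$. The new difficulty is that the rebate changes demand, which in turn changes both revenue and feasibility. Appendix A.4 resolves this by a fixed-point argument.

## 5. Concluding Remarks

When assignments can be randomized, the case for three tiers survives first-order losses up to an explicit leak rate. A fourth tier can extend this guarantee, by a factor of at most two and only for irregular value distributions. Further tiers extend it no more, although particular technologies may require any number of them. A designer who knows only the leak rate and the distribution of values can therefore tell whether a Pareto improvement is assured. Whenever it is, four tiers deliver one.

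## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 5

Throughout, distributions are identified with their functions $h$, and all have the same loss $L>0$.

**Step 1: Strict improvements are stable.** Suppose $k\in\mathrm{MPC}(h)$ and $\gamma(k)>0$. We claim that every $h'$ with the same mean that is uniformly close enough to $h$ has a contraction with $\gamma>0$ and the same number of tiers as $k$.

The function $J(u)=-Lu-I_h(u)$ is concave and vanishes at $0$ and $1$. It is not identically zero, because $k$, and hence $h$, is nonconstant. Thus $J(u)\ge2J(1/2)\min\{u,1-u\}$, with $J(1/2)>0$.

Let $k'=(1-\eta)k-\eta L$, with $\eta>0$ small enough that $\gamma(k')>0$. Then $I_{k'}\ge I_h+\eta J$. Equality of means gives
$$|I_{h'}(u)-I_h(u)|\le\|h'-h\|_\infty\min\{u,1-u\}.$$
So $k'\in\mathrm{MPC}(h')$ whenever $\|h'-h\|_\infty\le2\eta J(1/2)$.

**Step 2: One more tier strictly raises profit.** Suppose $h$ is strictly increasing, and $k\in\mathrm{MPC}(h)$ has finitely many tiers and $\gamma(k)\ge0$. Then the top tier of $k$ lies above $Q_0$ and has some mass $x\in(0,1)$. Split it into equal halves, raising one by $\eta$ and lowering the other by $\eta$. For small $\eta>0$, equation (2) shows that $\gamma$ rises by
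$$\eta x\big[G^{-1}(1-x/2)-G^{-1}(1-x)\big]>0.$$

The split lowers $I_k$ by a tent function on $[1-x,1]$ of height $\eta x/2$. On this interval, $I_k-I_h$ is nonnegative and strictly concave. It is therefore positive at the midpoint, and it dominates the tent when $\eta$ is small. The split distribution remains in $\mathrm{MPC}(h)$.

**Step 3: A path of technologies.** Since $\ell>\ell_4$, we can choose $c$ with $V(\ell,c)<0$. Define three distributions:

- $h^0$ is the generator of $\mathcal B(\ell,c,B)$.
- $h^1$ is the simple plan in (8) with $\ell'=\ell$, where $m<\min\{c,1-c\}$ is small enough that $\gamma(h^1)>0$.
- $h^2(u)$ equals $-2\beta(c-u)/c$ for $u\le c$, and $2\alpha(u-c)/(1-c)$ for $u\ge c$.

Take $B$ small enough that all qualities lie in $[0,1]$. Each of the three functions is nonpositive on $(0,c)$, with integral $-B$, and nonnegative on $(c,1)$, with integral $(1-\ell)B$. Hence, for $\varepsilon\in(0,1)$ and $t\in[0,1]$,
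$$h_t=(1-\varepsilon)\big[(1-t)h^0+th^1\big]+\varepsilon h^2$$
is strictly increasing and has loss $L=\ell B$ and leak rate $\ell$.

Fix $\varepsilon$ small. Since $h_0$ takes values in $[-(1+\varepsilon)\beta,(1+\varepsilon)\alpha]$ and $V(\ell,c)<0$, inequality (4) shows that $\mathrm{MPC}(h_0)$ contains no Pareto improvement. By Step 1, $\mathrm{MPC}(h_1)$ contains one with three tiers.

Let $\mathcal T$ be the set of $t$ for which $\mathrm{MPC}(h_t)$ contains a distribution with at most $n-1$ tiers and $\gamma\ge0$. Distributions on $[0,1]$ with at most $n-1$ tiers form a weakly compact set. The contraction inequalities pass to limits, and $\gamma$ is continuous. Hence $\mathcal T$ is closed. It contains $1$ but not $0$, so $t^*=\min\mathcal T>0$.

By Step 2, $\mathrm{MPC}(h_{t^*})$ contains a strict improvement with at most $n$ tiers. By Step 1, so does $\mathrm{MPC}(h_t)$ for $t$ slightly below $t^*$. Since $t\notin\mathcal T$, no improvement in $\mathrm{MPC}(h_t)$ has fewer than $n$ tiers. Take $F$ to be $h_t$. ∎

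### A.2 Sharpness in Theorem 3

Fix $\varepsilon\in(0,1/8)$. Let $H$ have a positive continuous density on $[-1,1/\varepsilon]$, and let $\Pi_H$ and $S_H$ be its profit functions. With all variables ranging over that interval, put
$$\tau_3(H)=2\sup_{s<r}\,(r-s)\min\{H(s),1-H(r)\},\qquad\tau_4(H)=\min_\lambda\Big(\sqrt{\Pi_H(\lambda)}+\sqrt{S_H(\lambda)}\Big)^2.$$
Let $G$ be $H$ shifted to the right by $M>1$. From (1), and from $\Gamma(\ell)\ge(1-\ell)\tau_4(H)-\bar r\ell$, we obtain
$$\ell_3\le\psi(1/2)\le\frac{\tau_3(H)}{M-1},\qquad\ell_4\ge\frac{\tau_4(H)}{M+1/\varepsilon+\tau_4(H)}.$$
Letting $M\to\infty$ shows that $\inf_G\ell_3/\ell_4\le\tau_3(H)/\tau_4(H)$.

Now take such distributions $H_j$ converging weakly to the distribution with mass $\varepsilon$ at $-1$, mass $\varepsilon^2$ at $1/\varepsilon$, and the remaining mass at $0$.

For $\tau_3$, consider a limit $(s,r)$ of nearly optimal pairs. If $r>0$, the limiting upper tail has mass at most $\varepsilon^2$, and $r-s\le1+1/\varepsilon$. If $s<r\le0$, the limiting lower tail has mass at most $\varepsilon$, and $r-s\le1$. If $s=r$, the product vanishes. Hence
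$$\limsup_j\tau_3(H_j)\le2\varepsilon(1+\varepsilon).$$

For $\tau_4$, pass to any subsequence along which the minimizers $\lambda_j$ converge, say to $\lambda$. Selling at prices just below $1/\varepsilon$ or $0$, and buying at prices just above $-1$ or $0$, gives
$$\liminf_j\Pi_{H_j}(\lambda_j)\ge\max\{\varepsilon-\varepsilon^2\lambda,\ -(1-\varepsilon)\lambda\},\qquad\liminf_jS_{H_j}(\lambda_j)\ge\max\{\varepsilon(1+\lambda),\ (1-\varepsilon^2)\lambda\}.$$
If $|\lambda|\ge8\varepsilon$, one of these bounds is at least $4\varepsilon$. Otherwise, both are at least $\varepsilon(1-8\varepsilon)$. Hence
$$\liminf_j\tau_4(H_j)\ge4\varepsilon(1-8\varepsilon).$$

It follows that $\inf_G\ell_3/\ell_4\le(1+\varepsilon)/[2(1-8\varepsilon)]$, which tends to $1/2$ as $\varepsilon\downarrow0$. ∎

For fixed $\varepsilon$ and $M$, the gap between the terciles of these distributions tends to zero, while $\ell_3\ge\ell_4/2$ stays bounded away from zero. This justifies the comparison with KD's bound in Section 3.1.

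### A.3 Proofs for Section 4.1

**Generalized smoothness fails.** KD's Axiom 3\* implies that, for every $m\in(0,1)$, there are feasible $F_j$ and $\varepsilon_j\downarrow0$ with
$$(F_j^{-1}-Q_0)/\varepsilon_j\to-\mathbf 1_{[0,m)}\quad\text{in }L^1.$$
In particular, $L(F_j)/\varepsilon_j\to m$. A lane assignment with loss $L$ surrenders at most $L/\ell$, and each slow lane carries mass above $1/N$. Hence no quality in it, or in any of its contractions, is below $Q_0-NL/\ell$. The limit function must therefore be at least $-Nm/\ell$ almost everywhere. This is a contradiction when $m<\ell/N$.

**Proof of Proposition 2.** Equal loads, or an empty lane, give one tier. Loads $1/2\pm d$ with $0<d<1/2$ generate a box with
$$\alpha=q(\tfrac12-d)-Q_0,\qquad\beta=Q_0-q(\tfrac12+d),\qquad L=\tfrac12(\beta-\alpha)+d(\alpha+\beta).$$
The function $D$ of Lemma 2 satisfies
$$\frac{D(\lambda)}\beta=\frac\alpha\beta\Big[\Pi(\lambda)+\frac\lambda2\Big]+S(\lambda)-\frac\lambda2-\lambda d\Big(1+\frac\alpha\beta\Big).$$
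Let $E(\lambda)=(1-\ell)\Pi(\lambda)+S(\lambda)-\lambda\ell/2$. Concavity gives $\alpha/\beta\le1-\ell$, with equality in the limit as $d\downarrow0$. Thus $D/\beta\le E-\lambda d$, and $D/\beta\to E$ uniformly as $d\downarrow0$.

If $\min E>0$, Lemma 2 gives a strict three-tier improvement for small $d$. Otherwise $E(\lambda)\le0$ for some $\lambda$, which must be positive because $(1-\ell)\Pi+S>0$. Then $D(\lambda)<0$ for every $d$, and (4) excludes any improvement. The condition $\min E>0$ is the stated inequality.

For uniform values, normalize $\bar r=1$. The ratio in the proposition is $(1-2\lambda+2\lambda^2)/(1+\lambda^2)$. Its minimum is $(3-\sqrt5)/2$, attained at $\lambda=(\sqrt5-1)/2$. Rearranging gives $k_+/k_-<(1+\sqrt5)/2$. ∎

### A.4 Proof of Theorem 4

By compactness and continuity of the derivatives, as $\varepsilon\downarrow0$,
$$\frac{u(Q_0+\varepsilon h,\varepsilon p,\theta)-u(Q_0,0,\theta)}{\varepsilon\,|u_p(Q_0,0,\theta)|}\to r(\theta)h-p,\tag{9}$$
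uniformly in $\theta$ and in bounded $(h,p)$.

**Step 1: Implementing a plan at a small scale.** Take a plan that, in the quasilinear model with distribution $G$, has positive net revenue and loss $L^0>0$. Suppose its prices are not atoms of $G$. Let $(h_j,T_j)$ be the quality changes and charges of its items, one of which is $(0,0)$. Let $\pi^0$ be the vector of their shares.

Fix $\delta>0$. Choose a compact convex neighborhood $W$ of $\pi^0$ in the simplex on which $\pi\cdot T>0$ and $-\pi\cdot h\ge L^0/(1+\delta)$. Given $L>0$ and $\pi\in W$, offer the items
$$\big(Q_0+\varepsilon h_j,\ \varepsilon(T_j-\pi\cdot T)\big),\qquad\varepsilon=\frac{L}{-\pi\cdot h}\le\frac{(1+\delta)L}{L^0}.$$

Let $\Phi(\pi)$ be the set of share vectors generated by optimal choices from this menu. It is nonempty and convex. Its graph is closed, because joint distributions of types and choices form a weakly compact set and optimality is preserved in the limit.

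In the quasilinear model, types bounded away from the plan's prices have a unique best item, by a uniform margin. The remaining types can be made to have arbitrarily small mass. By (9), it follows that $\Phi(W)\subseteq W$ for all small $L$.

Kakutani's theorem gives $\pi\in\Phi(\pi)$. At this point, payments average zero and mean quality is exactly $Q_0-L$. Every agent can choose quality $Q_0$ with a positive rebate, so every agent is strictly better off.

**Step 2: Part (b).** Write $\ell_0=\ell_0(\mathcal F)$. Choose feasible $F_i$ with
$$B_i=B(F_i)\to0,\qquad\ell(F_i)\to\ell_0,\qquad c_i=F_i(Q_0)\to c\in[0,1].$$
Pick $\ell'$ strictly between $\ell_0$ and the relevant threshold. Pick $\delta>0$ and $\kappa<1$ with $(1+\delta)\ell_0/\ell'<\kappa$. Set $c'=\kappa c+(1-\kappa)/2$, so that $c'>\kappa c$ and $1-c'>\kappa(1-c)$.

Apply Lemma 4 or Lemma 2 to a box with parameters $(\ell',c')$, and divide the step sizes by $B$. This gives a profitable plan with the required number of tiers and loss $L^0=\ell'$. Its upgrades total at most $(1-\ell')/(1-c')$, and its downgrades at most $1/c'$.

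Apply Step 1 with $L=L(F_i)$, which is positive by Axiom 2 and tends to zero. For large $i$, we have $\varepsilon\le\kappa B_i$. The largest upward and downward quality changes are then at most
$$\frac{\kappa(1-\ell')B_i}{1-c'}\le\frac{(1-\ell(F_i))B_i}{1-c_i}\qquad\text{and}\qquad\frac{\kappa B_i}{c'}\le\frac{B_i}{c_i}.$$
The resulting distribution lies in $\mathcal B(\ell(F_i),c_i,B_i)$, so it is feasible by (6).

**Step 3: Part (a).** Choose feasible $F_i$ with $\ell(F_i)\to0$. Then $0<L_i=L(F_i)\to0$. Shrinking $F_i$ toward its mean preserves $L_i$ and moves $B$ continuously from $B(F_i)$ to $L_i$. Stop when $B=\min\{B(F_i),\sqrt{L_i}\}$. The leak rate is then $\max\{\ell(F_i),\sqrt{L_i}\}$, which tends to zero. Hence $\ell_0(\mathcal F)=0$.

Since $G$ is nondegenerate, there are nonatoms $s<r$ with $G(s)>0$ and $G(r)<1$. At this pair, both fractions in (1) exceed some $\ell'>0$ for all $c$. The calculation in the first paragraph of the proof of Lemma 4 uses no density. For every $c'$, it gives a profitable simple plan at these prices, whose middle item may have share zero. Step 2 now applies unchanged.

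**Step 4: Part (c).** Choose $c$ with $\psi(c)<\ell$ for the first claim, or with $V(\ell,c)<0$ for the second. The set
$$\{\delta_{Q_0}\}\cup\bigcup_{0<B\le B_0}\mathcal B(\ell,c,B)$$
satisfies Axioms 1 and 2 and has local leak rate $\ell$. We show that it has the required property for small $B_0$.

Suppose not. Budget balance rules out an improvement with distribution $\delta_{Q_0}$. So there are improving mechanisms with distributions in $\mathcal B(\ell,c,B_i)$, where $B_i\to0$. For the first claim, they have at most three tiers.

Fix $K>\bar r\,[(1-\ell)/(1-c)+1/c]$. By (9), for large $i$, all $\theta$, and all $Q,Q'$ in the quality interval of the box,
$$u(Q,KB_i,\theta)<u(Q',0,\theta)<u(Q,-KB_i,\theta).$$
Up to null sets, nobody pays $KB_i$ or more, since nobody is worse off. By budget balance, a positive mass of agents pay a nonnegative amount. They would switch to any assigned item with payment at most $-KB_i$. Hence $|p|\le KB_i$ almost surely.

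The laws of $\big(r(\theta),\,(Q-Q_0)/B_i,\,p/B_i\big)$ therefore lie on a common compact set. Let $\nu$ be a weak limit point. Each point in its support is a limit of normalized assigned triples. By (9), any two points $(r,h,p)$ and $(r',h',p')$ in the support satisfy
$$rh-p\ge rh'-p'\qquad\text{and}\qquad rh-p\ge0.$$
Moreover, $r$ has distribution $G$, $\ \mathbf E_\nu[p]=0$, and $\mathbf E_\nu[h]=-\ell$.

The first inequality makes $h$ monotone in $r$. Since $G$ is atomless, $h$ and $p$ are almost surely functions of $r$. After scaling by a small $B$, we obtain an incentive-compatible, budget-balanced mechanism for the quasilinear model with nonnegative gains. Its quality distribution lies in $\mathcal B(\ell,c,B)$, and for the first claim it has at most three tiers. By Lemma 1, it is a Pareto improvement. This contradicts Lemma 4 for the first claim and Lemma 2 for the second. ∎
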